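# A RANDOM WALK PROOF OF ASYMPTOTIC NORMALITY FOR THE MÜLLER–STADTMÜLLER ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Müller and Stadtmüller (1999) estimate the error variance $\sigma^2$ and the sum $\gamma$ of the squared jumps of a regression function by fitting a line to mean squared differences with spans $1,\dots,L$. We give a short proof of the limiting covariance of these estimators and of their joint asymptotic normality about their means. The setting is the original one: $n$ equidistant observations, i.i.d. errors with four moments, a smooth part with bounded continuous derivative, segments of length at least $2L/n$, and $n^{1/2}\ll L\ll n$. The proof reduces the problem to fitting a line to a random walk and needs only Lindeberg's theorem. For $\gamma=0$ and $L=o(n^{2/3})$, it yields the published limit theorem without its condition on the third moment. For $\gamma>0$, the published statements need two corrections. The limit law must contain an additional variance term, and the bias rates and the centering at $\gamma$ can fail if the number of jumps diverges. They are valid, for instance, if that number is bounded or the smooth part has a bounded second derivative.

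*AMS subject classifications.* 62G08, 62G10, 62G20.

*Key words and phrases.* Difference-based estimator, jump detection, Lindeberg condition, random walk, variance estimation.

## 1. Introduction.

**1.1. *Background.*** Before smoothing a scatterplot, one would like to know whether the underlying curve has jumps. Müller and Stadtmüller (1999), referred to below as MS, approached this question by computing the difference estimator of Rice (1984) for many spans and regressing it on the span. Their Theorem 4.1 gives the first two moments of the resulting estimators. Their Theorem 4.2 builds on it and gives the joint normal limit behind their test for jumps.

The original proof computes the covariances between all spans, evaluates a list of single and double sums of least squares weights, projects a weighted $U$-statistic and bounds the projection error [MS, Section 7 and Lemmas A1–A4]. Details of the normal limit are given only when there are no jumps.

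Later work has treated related estimators. Tong, Ma and Wang (2013) prove asymptotic normality of an intercept estimator for smooth regression functions, using sixth moments and a limit theorem for quadratic forms. Hao, Niu and Xiao (2021) obtain exact variances for pure step functions, and simplify the calculations by placing the data on a circle. Liu, Hao, Niu, Xiao and Ding (2025) apply a martingale central limit theorem to such lagged sums. We know of no other proof of the joint limit theorem in the model of MS, although we could not consult the related work of Dubowik (1996) and Dubowik and Stadtmüller (2000).

Several of our ingredients have precedents. Zhang (2006), studying volatility estimation, uses the same slope weights and splits the squared differences into a common sum of squares, uncorrelated lagged products and further terms; see her equation (13). The constants $12/5$ and $48/5$ appear in her equation (37). A covariance term proportional to $\min(k,l)$, which suggests a random walk, occurs in MS and in Hao, Niu and Xiao (2021), and the role of the two ends of the sample is visible in Lemma A3 of MS. The variance factor $6/5$ for a line fitted to a random walk is classical [compare Durlauf and Phillips (1988)].

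**1.2. *The model.*** We observe

$$y_j=g(j/n)+h(j/n)+\varepsilon_j,\qquad 1\le j\le n. \tag{1.1}$$

Here $g$ is continuously differentiable on $[0,1]$ with $|g'|\le M$, and

$$h(x)=c_0+\sum_{i=1}^{m-1}d_i\,1\{x\ge\tau_i\},\qquad 0=\tau_0<\tau_1<\dots<\tau_m=1 .$$

Both functions may depend on $n$, and so may $m$. The bound $M$ and the quantities

$$\gamma=\sum_i d_i^2,\qquad \delta=\int_0^1g'(x)^2\,dx+2\sum_i d_i\,g'(\tau_i) \tag{1.2}$$

are fixed. Sums over $i$ always run from $1$ to $m-1$.

The errors may form a triangular array. They are i.i.d. with a fixed law that has mean $0$, variance $\sigma^2$ and fourth moment $\mu_4<\infty$; laws that vary with $n$ are discussed in Appendix A.2. We put $\kappa=\operatorname{var}(\varepsilon_1^2)=\mu_4-\sigma^4$.

**1.3. *Aims and overview.*** Our aim is to obtain both theorems from one identity. When the span grows by one, the sum of squared differences picks up one new error at each end of the sample and one on each side of every jump. These contributions form a random walk. The fit absorbs the common sum of squares into the intercept and averages out the other random terms. No covariance matrix across spans and no projection argument is needed, and the cases $\gamma=0$ and $\gamma>0$ are treated together.

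Section 2 states the identity. Section 3 gives the results and compares them with the statements printed in MS. The proofs are in Section 4. Appendix A.1 shows by counterexample that the printed bias bound requires a restriction.

## 2. Estimators and random walk representation.

Let $L=L(n)\ge2$ be an integer and $N=n-L$. For a sequence $x$, write $\Delta_kx_j=x_{j+k}-x_j$, and let

$$Z_k=\frac1N\sum_{j=1}^N(\Delta_ky_j)^2,\qquad 1\le k\le L .$$

Fitting $2\sigma^2+\gamma k/N$ to the $Z_k$ by least squares gives the estimators of MS,

$$\hat\sigma^2=\frac12\sum_{k=1}^La_kZ_k,\qquad \hat\gamma=N\sum_{k=1}^Lb_kZ_k,$$

where

$$a_k=\frac{2(2L+1-3k)}{L(L-1)},\qquad b_k=\frac{6(2k-L-1)}{L(L^2-1)} .$$

Clearly $|a_k|\le4/L$ and $|b_k|\le6/L^2$. Since least squares reproduces straight lines,

$$\sum a_k=\sum kb_k=1,\qquad \sum ka_k=\sum b_k=0. \tag{2.1}$$

The assumptions of MS are as follows, with limits taken as $n\to\infty$:

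(A1) $\tau_i-\tau_{i-1}\ge2L/n$ for $1\le i\le m$;

(A2) $L/n\to0$;

(A3) $L^2/n\to\infty$;

(A4) $L^3/n^2\to0$.

Put $g_j=g(j/n)$, $h_j=h(j/n)$ and $t_i=\lceil n\tau_i\rceil$. For $1\le r,k\le L$, define

$$\xi_r=\varepsilon_{N+r}^2-\varepsilon_r^2+2\sum_i d_i\,(\varepsilon_{t_i+r-1}-\varepsilon_{t_i-r}),\qquad W_k=\sum_{r=1}^{k-1}\xi_r . \tag{2.2}$$

**LEMMA 2.1.** *Under* (A1), *the variables $\xi_1,\dots,\xi_{L-1}$ are i.i.d. with mean $0$ and variance $v=2\kappa+8\gamma\sigma^2$. Moreover, for $1\le k\le L$,*

$$NZ_k=2\sum_{j=1}^N\varepsilon_j^2+k\gamma+W_k+R_k+D_k, \tag{2.3}$$

*where the centered remainder $R_k$ and the nonrandom term $D_k$ are*

$$R_k=\xi_k-2\sum_{j=1}^N\varepsilon_j\varepsilon_{j+k}+2\sum_{j=1}^N\Delta_kg_j\,\Delta_k\varepsilon_j,$$

$$D_k=\sum_{j=1}^N(\Delta_kg_j)^2+2\sum_{j=1}^N\Delta_kh_j\,\Delta_kg_j .$$

The last step $\xi_k$ is placed in the remainder only because $\xi_L$ contains $\varepsilon_L$ twice when $t_1=2L$.

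## 3. Asymptotic results and the test for jumps.

The limiting covariance matrix will be

$$\Omega=\begin{pmatrix}\kappa&0\\0&\frac65v\end{pmatrix}=\begin{pmatrix}\mu_4-\sigma^4&0\\0&\frac{12}5(\mu_4-\sigma^4)+\frac{48}5\gamma\sigma^2\end{pmatrix}.$$

The bias depends on the oscillation of $g'$ near the jumps, measured by

$$\rho_n=\sum_i|d_i|\sup_{|x-\tau_i|\le L/n}|g'(x)-g'(\tau_i)| .$$

By (A1), $m\le n/(2L)$, so the Cauchy–Schwarz inequality gives

$$\sum_i|d_i|\le\Big(\frac{\gamma n}{2L}\Big)^{1/2},\qquad \rho_n=O\big((n/L)^{1/2}\big). \tag{3.1}$$

The stronger bound

(B) $\rho_n=O(1)$

holds if $\gamma=0$, or if the number of jumps is bounded, or more generally if $\sum|d_i|$ is bounded. By (3.1), it also holds for any number of jumps allowed by (A1) if $g'$ is Hölder continuous of order $1/2$, uniformly in $n$.

**THEOREM 3.1.** *Assume* (A1)–(A3). *For every $\gamma\ge0$,*

$$E\hat\sigma^2-\sigma^2=O\Big((1+\rho_n)\frac{L^2}{n^2}\Big),\qquad E\hat\gamma-\gamma=O\Big((1+\rho_n)\frac Ln\Big), \tag{3.2}$$

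*and*

$$\operatorname{Cov}\begin{pmatrix}\sqrt n\,\hat\sigma^2\\ \sqrt L\,\hat\gamma\end{pmatrix}\to\Omega . \tag{3.3}$$

**THEOREM 3.2.** *Assume* (A1)–(A3). *For every $\gamma\ge0$,*

$$\begin{pmatrix}\sqrt n\,(\hat\sigma^2-E\hat\sigma^2)\\ \sqrt L\,(\hat\gamma-E\hat\gamma)\end{pmatrix}\to_d\mathscr N_2(0,\Omega). \tag{3.4}$$

*If* (A4) *also holds, $E\hat\sigma^2$ may be replaced by $\sigma^2$. If both* (A4) *and* (B) *hold, then*

$$\begin{pmatrix}\sqrt n\,(\hat\sigma^2-\sigma^2)\\ \sqrt L\,(\hat\gamma-\gamma)\end{pmatrix}\to_d\mathscr N_2(0,\Omega). \tag{3.5}$$

The conditions $E\varepsilon_1^3=0$ and $\mu_4>\sigma^4$ of MS are not needed; the limit is degenerate if $\kappa=0$. Statement (3.3) contains their covariance formulas MS(4.2) and MS(4.3) in full. For $\gamma=0$ we have $\rho_n=0$, and (3.2) and (3.5) are exactly their bias formula MS(4.1) and their limit theorem MS(4.6).

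For $\gamma>0$, our statements differ from the printed ones in two respects. In both, the printed version is false.

1. MS(4.6) omits the term $48\gamma\sigma^2/5$, although MS(4.3) includes it. A change of centering constants cannot alter the variance of a normal limit. Hence (3.4) shows that MS(4.6) fails whenever $\gamma\sigma^2>0$.

2. MS(4.1) asserts (3.2) without the factor $1+\rho_n$. This is correct under (B). Without (B), the bias of $\hat\gamma$ can be of order $(L/n)^{1/2}$, and $\sqrt L(\hat\gamma-\gamma)$ can tend to infinity in probability; see Appendix A.1.

By (3.4), under (A1)–(A4) the limit (3.5) holds if and only if $\sqrt L(E\hat\gamma-\gamma)\to0$. The bias is given exactly in (4.4) below.

The test for jumps is unaffected by these corrections. Suppose that (A1)–(A4) hold, $\gamma=0$, and $\tilde\kappa$ is a positive consistent estimator of $\kappa>0$. Then $\sqrt L\,\hat\gamma/(12\tilde\kappa/5)^{1/2}\to_d\mathscr N(0,1)$ by (3.5).

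## 4. Proofs of the main results.

We write $\|X\|=(EX^2)^{1/2}$, and $C$ denotes constants that do not depend on $n$. Note that (A1) implies $N\ge n/2$, and that

$$\sum_{j=1}^N(\Delta_kg_j)^2\le M^2L^2/n,\qquad 1\le k\le L. \tag{4.1}$$

**4.1. *Proof of Lemma* 2.1.** By (A1), the integers $0=t_0,t_1,\dots,t_m=n$ are at least $2L$ apart. For $r<L$, the indices $r$, $t_i+r-1$, $t_i-r$ and $N+r$ lie at distance less than $L$ from $t_0$, $t_i$, $t_i$ and $t_m$, respectively. Thus no index occurs twice in $\xi_1,\dots,\xi_{L-1}$, which proves the first assertion.

Next, $\Delta_kh_j=d_i$ for $t_i-k\le j<t_i$, and $\Delta_kh_j=0$ outside these windows. The windows are disjoint subsets of $\{1,\dots,N\}$. Hence $\sum_{j\le N}(\Delta_kh_j)^2=k\gamma$ and, for any sequence $x$,

$$\sum_{j=1}^N\Delta_kh_j\,\Delta_kx_j=\sum_{r=1}^k\sum_id_i\,(x_{t_i+r-1}-x_{t_i-r}). \tag{4.2}$$

Also,

$$\sum_{j=1}^N(\Delta_k\varepsilon_j)^2=2\sum_{j=1}^N\varepsilon_j^2+\sum_{r=1}^k(\varepsilon_{N+r}^2-\varepsilon_r^2)-2\sum_{j=1}^N\varepsilon_j\varepsilon_{j+k}.$$

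Expanding $(\Delta_kg_j+\Delta_kh_j+\Delta_k\varepsilon_j)^2$ and using (4.2) with $x=\varepsilon$ gives (2.3). □

**4.2. *Proof of Theorem* 3.1.** By (2.1) and (2.3),

$$\hat\sigma^2=\frac1N\sum_{j=1}^N\varepsilon_j^2+\frac1{2N}\sum_ka_k(W_k+R_k+D_k),\qquad \hat\gamma=\gamma+\sum_kb_k(W_k+R_k+D_k). \tag{4.3}$$

*The bias.* Taking expectations gives

$$E\hat\sigma^2-\sigma^2=\frac1{2N}\sum_ka_kD_k,\qquad E\hat\gamma-\gamma=\sum_kb_kD_k . \tag{4.4}$$

For each of the $k$ indices $j$ with $t_i-k\le j<t_i$, the interval $[j/n,(j+k)/n]$ contains $\tau_i$. So $\Delta_kg_j=(k/n)g'(x)$ for some $x$ with $|x-\tau_i|\le L/n$. With (4.1) and (1.2), this gives

$$|D_k|\le\frac{L^2}n\Big(M^2+\Big|2\sum_id_ig'(\tau_i)\Big|+2\rho_n\Big)\le\frac{L^2}n\big(2M^2+|\delta|+2\rho_n\big).$$

Since $\sum|a_k|\le4$ and $\sum|b_k|\le6/L$, (3.2) follows.

*The remainder.* Consider the three terms of $R_k$ in turn. First, $\|\xi_k\|\le(2\kappa)^{1/2}+(8\gamma\sigma^2)^{1/2}$ for every $k\le L$. Second, the $NL$ products $\varepsilon_j\varepsilon_{j+k}$ are uncorrelated and have variance $\sigma^4$. Third, (4.1) gives $\|\sum_j\Delta_kg_j\,\Delta_k\varepsilon_j\|\le2\sigma ML/\sqrt n$. Therefore, for any weights $w_k$,

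$$\Big\|\sum_kw_kR_k\Big\|\le C\Big(L+\sqrt{nL}+\frac{L^2}{\sqrt n}\Big)\max_k|w_k|=o(L^{3/2})\max_k|w_k|,$$

by (A2) and (A3). In particular,

$$\Big\|\sum_kb_kR_k\Big\|=o(L^{-1/2}),\qquad \Big\|\sum_ka_k(W_k+R_k)\Big\|=O(\sqrt L)=o(\sqrt n), \tag{4.5}$$

where the second bound also uses $\|W_k\|\le\sqrt{vL}$.

*The main terms.* The slope of the line fitted to the random walk is

$$\sum_kb_kW_k=\sum_{r=1}^{L-1}p_r\xi_r,\qquad p_r=\sum_{k=r+1}^Lb_k=\frac{6r(L-r)}{L(L^2-1)} .$$

Here $0<p_r\le2/L$, and $\sum p_r=\sum(k-1)b_k=1$. Put

$$U=\frac{\sqrt n}N\sum_{j=1}^N(\varepsilon_j^2-\sigma^2),\qquad V=\sqrt L\sum_{r=1}^{L-1}p_r\xi_r .$$

Then (4.3)–(4.5) show that

$$\big\|\sqrt n(\hat\sigma^2-E\hat\sigma^2)-U\big\|\to0,\qquad \big\|\sqrt L(\hat\gamma-E\hat\gamma)-V\big\|\to0 . \tag{4.6}$$

We have $\operatorname{var}U=\kappa n/N\to\kappa$ and

$$\operatorname{var}V=vL\sum_rp_r^2\to36v\int_0^1u^2(1-u)^2\,du=\tfrac65v .$$

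By symmetry, $\sum_{j\le N}\varepsilon_j^2$ is uncorrelated with each difference $\varepsilon_{t_i+r-1}-\varepsilon_{t_i-r}$, as both indices lie in $\{1,\dots,N\}$. Its covariance with $\xi_r$ is therefore $-\kappa$, and $\operatorname{cov}(U,V)=-\kappa\sqrt{nL}/N\to0$. Thus the covariance matrix of $(U,V)^T$ tends to $\Omega$, and (4.6) gives (3.3). □

**4.3. *Proof of Theorem* 3.2.** We use Lindeberg's theorem in the following form [Billingsley (1986), Theorem 27.2; the case $s=0$ is Chebyshev's inequality]. For each $n$, let $X_1,\dots,X_n$ be independent and centered. If $\sum EX_j^2\to s^2$ and $\sum EX_j^21\{X_j^2>\eta\}\to0$ for every $\eta>0$, then $\sum X_j\to_d\mathscr N(0,s^2)$.

Fix $\lambda=(\lambda_1,\lambda_2)^T$. Collecting the terms that contain the same error gives

$$\lambda_1U+\lambda_2V=\sum_{j=1}^nX_j,\qquad X_j=\alpha_j(\varepsilon_j^2-\sigma^2)+\beta_j\varepsilon_j .$$

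Each index occurs at most once in $U$, with coefficient $\sqrt n/N$. It occurs at most once in $V$, with coefficient $\pm\sqrt L\,p_r$ or $\pm2\sqrt L\,p_rd_i$. Since $p_r\le2/L$ and $\sum d_i^2=\gamma$,

$$\max_j(\alpha_j^2+\beta_j^2)\le C/L,\qquad \sum_j(\alpha_j^2+\beta_j^2)\le C .$$

Let $H_j=(\varepsilon_j^2-\sigma^2)^2+\varepsilon_j^2$, which is integrable. Then $X_j^2\le(\alpha_j^2+\beta_j^2)H_j$, so

$$\sum_jEX_j^21\{X_j^2>\eta\}\le C\,E\big[H_11\{H_1>\eta L/C\}\big]\to0 . \tag{4.7}$$

We showed above that $\sum EX_j^2\to\lambda^T\Omega\lambda$. Hence $(U,V)^T\to_d\mathscr N_2(0,\Omega)$ by the Cramér–Wold device, and (4.6) gives (3.4).

Finally, (3.1) and (3.2) give $\sqrt n(E\hat\sigma^2-\sigma^2)=O(L^{3/2}/n)$. Under (B), also $\sqrt L(E\hat\gamma-\gamma)=O(L^{3/2}/n)$. Both tend to $0$ under (A4). □

## APPENDIX

The following examples are not used in the proofs. They show why the theorems are stated as they are.

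**A.1. *The bias when the number of jumps diverges.*** Assume (A1)–(A3). Let $g$ be nondecreasing with $g'(\tau_i)=0$ at every jump, and let $d_i=(m-1)^{-1/2}$. Then $\gamma=1$ and $\delta=\int g'^2$. By (4.4), (4.1) and (4.2) with $x=g$,

$$E\hat\gamma-\gamma=2\sum_{r=1}^{L-1}p_r\sum_id_i\,(g_{t_i+r}-g_{t_i-r-1})+O(L/n).$$

All the increments of $g$ in this sum are nonnegative. Those with $r\ge L/2$ are at least

$$J=\min_{1\le i<m}\big\{g(\tau_i+L/(2n))-g(\tau_i)\big\}.$$

Since $p_r=p_{L-r}$, these values of $r$ have total weight at least $1/2$. Hence

$$E\hat\gamma-\gamma\ge(m-1)^{1/2}J-CL/n. \tag{A.1}$$

First take $m=\lfloor n/(2L)\rfloor$, $\tau_i=i/m$ and $g'(x)=m\operatorname{dist}(x,\{\tau_0,\dots,\tau_m\})$. Then (A1) holds, and $M=1/2$ and $\delta=1/12$ are fixed. Since $J=mL^2/(8n^2)$, (A.1) gives

$$E\hat\gamma-\gamma\ge c\,(L/n)^{1/2}$$

for some $c>0$ and all large $n$. This contradicts MS(4.1) and attains the order allowed by (3.1) and (3.2). Moreover, $\sqrt L(E\hat\gamma-\gamma)\ge cL/\sqrt n\to\infty$. By (3.3), $\sqrt L(\hat\gamma-\gamma)\to\infty$ in probability.

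Requiring $g$ to be independent of $n$ does not remove the difficulty. Take

$$g'(x)=\operatorname{dist}(x,K)^{1/8},\qquad K=\{0,1,\tfrac12,\tfrac13,\dots\},$$

with $m=\lfloor(n/(2L))^{1/2}\rfloor$ and jumps at $1/m,\dots,1/3,1/2$. All segments have length at least $m^{-2}\ge2L/n$, and $\delta$ is fixed. Now $J=\frac89(L/(2n))^{9/8}$, so (A.1) gives $E\hat\gamma-\gamma\ge c(L/n)^{7/8}$ for large $n$. The choice $L=\lfloor n^{0.65}\rfloor$ satisfies (A2)–(A4), and yet $\sqrt L(E\hat\gamma-\gamma)\ge c(L^{11}/n^7)^{1/8}\to\infty$.

**A.2. *Error laws that vary with $n$.*** Suppose that the law of the errors changes with $n$, while the mean $0$, $\sigma^2$ and $\mu_4$ stay fixed. The only step affected is the convergence in (4.7). Thus Theorem 3.1 remains valid, and Theorem 3.2 remains valid if the fourth powers of the errors are uniformly integrable.

Some condition of this kind is needed. Let $B_j$ be independent Bernoulli variables with parameter $q=n^{-2}$, and let the errors have independent symmetric signs and squares

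$$\varepsilon_j^2=1+\frac{B_j-q}{\sqrt{q(1-q)}} .$$

Then $\sigma^2=\kappa=1$. With probability at least $1-1/n$, all $B_j$ vanish and $U=-(nq/(1-q))^{1/2}$. By (4.6), $\sqrt n(\hat\sigma^2-E\hat\sigma^2)\to0$ in probability, so (3.4) fails.

## REFERENCES

BILLINGSLEY, P. (1986). *Probability and Measure*, 2nd ed. Wiley, New York.

DUBOWIK, C. (1996). Entdeckung von Changepoints und gewichtete $U$-Statistiken. Diploma thesis, Univ. Ulm.

DUBOWIK, C. and STADTMÜLLER, U. (2000). Detecting jumps in nonparametric regression. In *Asymptotics in Statistics and Probability* (M. L. Puri, ed.). VSP, Utrecht.

DURLAUF, S. N. and PHILLIPS, P. C. B. (1988). Trends versus random walks in time series analysis. *Econometrica* **56** 1333–1354.

HAO, N., NIU, Y. S. and XIAO, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

LIU, Z., HAO, N., NIU, Y. S., XIAO, H. and DING, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

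MÜLLER, H.-G. and STADTMÜLLER, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27** 299–337.

RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

TONG, T., MA, Y. and WANG, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* **19** 1839–1854.

ZHANG, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. *Bernoulli* **12** 1019–1043. Equation numbers refer to arXiv:math/0411397.
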